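# The Critical Step Size for Consensus over Evolutionary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smyrnakis, Freris and Tembine proved that continuous-time consensus converges exponentially fast when links are drawn according to the payoffs of a prisoner's dilemma with benefit $b$ and cost $c<b$. We determine how far this guarantee extends to discrete time. Let $n$ agents start in $[0,1]$ and use the step size $\delta/d$, where $d$ is the maximum degree, and put $\delta^*=1+e^{-4(b-c)}$. For fixed $\delta<\delta^*$, the continuous-time rate is retained up to a constant factor, with high probability, on every connected graph with $d\gg\log n$. For every fixed $\delta\in(\delta^*,2)$, we construct expanders of polynomial degree and initial values for which consensus takes, with high probability, more than $\exp(n^\zeta)$ iterations, for some $\zeta>0$. In these examples the step size lies inside the usual spectral stability range, so no iteration increases the Euclidean disagreement.

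## I. Introduction

*Evolutionary graphs* are networks whose links respond to the payoffs of the agents. In the model of Smyrnakis, Freris and Tembine [1], which builds on the game of [2], a feasible link is active with a probability that increases with the sum of its endpoint values. For initial values in $[0,1]$, they prove exponential mean-square consensus in continuous time, at a rate no smaller than the algebraic connectivity. Their simulations use an Euler scheme whose step size is justified by a spectral-radius bound. The analysis of discrete-time iterations is left open.

*Step sizes* for consensus are traditionally chosen by one of two criteria. A step size below $1/d$ makes every update a convex combination [3], and for such doubly stochastic updates polynomial bounds hold on time-varying graphs [6]. The second criterion asks only for a step size below $2/\lambda_n$, where $\lambda_n$ is the largest Laplacian eigenvalue. It can permit steps almost twice as long, and it suffices both for fixed graphs [4] and for independent link failures [5]. Exponential lower bounds are known for equal-neighbor averaging [7], but they use adversarial graph sequences and updates that do not preserve the average.

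In this paper, we show that for the mechanism of [1] the first criterion is conservative and the second is insufficient. Write the step size as $\delta/d$ with $\delta$ fixed, and let the initial values lie in $[0,1]$. The transition occurs at

$$\delta^*=1+e^{-4(b-c)}.$$

- If $\delta<\delta^*$ and $d\gg\log n$, then on every connected graph the disagreement falls below $1/n$ in $O(d\lambda_2^{-1}\log n)$ iterations with high probability (Theorem 1). On expanders this is $O(\log n)$.
- If $\delta^*<\delta<2$, there are expanders of polynomial degree that satisfy the spectral criterion, and initial values, for which $\exp(n^\zeta)$ iterations do not suffice, with probability at least $1-\exp(-n^\zeta)$ (Theorem 2).

Under the spectral criterion with a fixed margin, $\exp(O(\sqrt n))$ iterations suffice with high probability (Proposition 1). So the worst case above the threshold is $\exp(n^{\Theta(1)})$. For the payoffs $b=5$, $c=4$ used in [1], we have $\delta^*\approx1.018$. The step size $1/n$ used there is on the safe side.

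Two ingredients have precedents. Schemes that are stable in $\ell^2$ but not in $\ell^\infty$ are classical in numerical analysis [8], and the related problem of negative loads arises in load balancing [9]. Exponential potentials like the one in Lemma 1 are also standard in load balancing [10]. In our setting the link rule turns a brief overshoot into a very long-lived state, and we show that this can be the typical outcome of the random dynamics.

Sec. II fixes notation and Sec. III defines the iteration. Sec. IV treats step sizes below the threshold, and Sec. V constructs the slow networks above it. Sec. VI lists open questions.

## II. Preliminaries

### A. Graph theory

The feasible graph $\mathcal G'$ is simple, undirected and connected, with $n\ge2$ vertices and maximum degree $d$. Its Laplacian $\mathsf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We write $i\sim j$ for adjacency. A family of graphs is a family of *expanders* if $\lambda_2/d$ is bounded away from zero.

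The *edge expansion* of a graph is the minimum of $|\partial S|/|S|$ over nonempty sets $S$ containing at most half of the vertices. We use three standard facts.

1. For some $h>0$ and every large even $N$, there is a $3$-regular graph on $N$ vertices with edge expansion at least $h$ [11].
2. A graph with edge expansion $h$ and maximum degree $d$ has $\lambda_2\ge h^2/(2d)$ [12].
3. A tree of maximum degree $q+1$ has adjacency spectral radius at most $2\sqrt q$.

### B. Consensus

Agent $i$ holds the value $x_{i,k}$ at iteration $k$. The *disagreement vector* is $\mathbf e_k=\mathbf x_k-\mathrm{Ave}(\mathbf x_0)\mathbf 1$. The Euclidean norm is $\|\cdot\|$, and $\mathbb E_k$ denotes expectation conditional on $\mathbf x_0,\dots,\mathbf x_k$.

## III. Problem formulation

Fix $b>c>0$ and put $\beta=2(b-c)$. In [1], the probability of keeping a link $ij$ and the probability of creating it are both $w(x_i+x_j)$, where

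$$w(s)=\tfrac12+\tfrac12\tanh((b-c)s)=\frac1{1+e^{-\beta s}}.$$

We study the iteration simulated there:

$$\mathbf x_{k+1}=\mathbf x_k-\Delta\,\mathsf L_k\mathbf x_k,\qquad \Delta=\delta/d.\tag{1}$$

Here $\mathsf L_k$ is the Laplacian of a random subgraph of $\mathcal G'$. Given the past, this subgraph contains each link $ij$ independently with probability $w(x_{i,k}+x_{j,k})$. The average is conserved, and $\delta^*=1/w(2)$. We put $\mathsf W_k=\mathbb E_k\mathsf L_k$.

**Proposition 1 (Spectral criterion).** *If $\Delta\lambda_n<2$ and $\mathbf x_0\in[0,1]^n$, then $\|\mathbf e_k\|$ is nonincreasing along every sample path, and*

$$\mathbb E\|\mathbf e_k\|^2\le\Big(1-\tfrac12\Delta(2-\Delta\lambda_n)\lambda_2\,e^{-\beta\sqrt{n/2}}\Big)^k\|\mathbf e_0\|^2 .$$

*Proof.* Since $0\preceq\mathsf L_k\preceq\mathsf L$, we have $\mathsf L_k^2\preceq\lambda_n\mathsf L_k$. Hence

$$\|\mathbf e_{k+1}\|^2\le\|\mathbf e_k\|^2-\Delta(2-\Delta\lambda_n)\,\mathbf e_k^\top\mathsf L_k\mathbf e_k .$$

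In particular $\|\mathbf e_k\|^2\le n/4$, so $x_{i,k}+x_{j,k}\ge-\sqrt{n/2}$. This gives $\mathsf W_k\succeq\frac12e^{-\beta\sqrt{n/2}}\mathsf L$. Take expectations and use $\mathbf e_k\perp\mathbf 1$. ∎

**Remark 1.** If all link probabilities were at least $\frac12$, the factor $e^{-\beta\sqrt{n/2}}$ would be absent. This is the situation in [1], where the values never leave $[0,1]$. For $\delta>1$ they can leave it.

## IV. Convergence analysis

The following lemma replaces forward invariance. We use it on both sides of the threshold.

**Lemma 1 (Confinement).** *Let $\ell\le r$, $\eta>0$ and $R=r-\ell+2\eta$. Suppose that $\delta\,w(2r+2\eta)\le\rho$ for some $\rho\in[\frac12,1)$. If $\mathbf x_0\in[\ell,r]^n$, the probability that $\mathbf x_k$ ever leaves $[\ell-\eta,r+\eta]^n$ is at most*

$$2n\exp\Big(-\frac{(1-\rho)\eta}{6\Delta R}\Big).$$

*Proof.* Put $Z=(1-\rho)/(6\Delta)$. The bound is trivial if $Z<1$, so assume $Z\ge1$. Let $t=\pm Z/R$.

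Suppose that $\mathbf x_k=\mathbf x$ lies in the larger box. Write $w_{ij}=w(x_i+x_j)$ and $z_{ij}=t(x_j-x_i)$, so that $|z_{ij}|\le Z$ and $\Delta|z_{ij}|\le1$. The weights $\pi_{ij}=\Delta w_{ij}/\rho$ are symmetric, and $\sum_{j\sim i}\pi_{ij}\le1$. Using independence, the bound $e^y-1\le y+y^2$ for $|y|\le1$, and Jensen's inequality, we get

$$
\begin{aligned}
\mathbb E_k\,e^{t(x_{i,k+1}-x_i)}&=\prod_{j\sim i}\big(1+w_{ij}(e^{\Delta z_{ij}}-1)\big)\\
&\le\exp\Big(\sum_{j\sim i}\pi_{ij}\,\rho\,(z_{ij}+\Delta z_{ij}^2)\Big)\\
&\le1+\sum_{j\sim i}\pi_{ij}\big(e^{\rho(z_{ij}+\Delta z_{ij}^2)}-1\big).
\end{aligned}
$$

Multiply by $e^{tx_i}$ and sum over $i$. With $z=z_{ij}$, the link $ij$ contributes to the drift of $\sum_ie^{tx_i}$ at most

$$2\pi_{ij}\,e^{t(x_i+x_j)/2}\Big[e^{\rho\Delta z^2}\cosh\big((2\rho-1)\tfrac z2\big)-\cosh\tfrac z2\Big].\tag{2}$$

Integrating $\tanh y\ge y/(1+y)$ for $y\ge0$ gives $\log\cosh y\ge y^2/(2+2|y|)$. Together with the convexity of $\log\cosh$, this yields

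$$\log\cosh\tfrac z2-\log\cosh\big((2\rho-1)\tfrac z2\big)\ge2(1-\rho)\log\cosh\tfrac z2\ge\frac{2(1-\rho)z^2}{12Z}=\Delta z^2 .$$

So (2) is nonpositive, and $\sum_ie^{tx_{i,k}}$, stopped at the exit time, is a nonnegative supermartingale. By the maximal inequality, each of the two directions of exit has probability at most $ne^{-Z\eta/R}$. ∎

**Theorem 1 (Below the threshold).** *For every $\delta\in(0,\delta^*)$ there is $\kappa=\kappa(\delta,\beta)>0$ such that, for every connected graph, every $\mathbf x_0\in[0,1]^n$, every $k$ and every $\varepsilon>0$,*

$$\mathbb P\Big(\sup_{l\ge k}\|\mathbf e_l\|>\varepsilon\Big)\le2ne^{-\kappa d}+n\varepsilon^{-2}e^{-\kappa k\lambda_2/d}.$$

*Proof.* Choose $\eta\in(0,1]$ and $\rho\in[\frac12,1)$ with $\delta w(2+2\eta)\le\rho$. We may assume $\Delta\le(1-\rho)/2$. Otherwise $d$ is bounded, and the claim is trivial for small $\kappa$.

By Lemma 1, the state leaves $Q=[-\eta,1+\eta]^n$ with probability at most $2ne^{-\kappa d}$, provided $\kappa$ is small enough.

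If $\mathbf x_k\in Q$, then $w(-2)\mathsf L\preceq\mathsf W_k$ and $\Delta\mathsf W_k\preceq2\rho I$. The Laplacian of a single link has square equal to twice itself, so independence gives $\mathbb E_k\mathsf L_k^2\preceq\mathsf W_k^2+2\mathsf W_k$. Therefore

$$
\begin{aligned}
\mathbb E_k\|\mathbf e_{k+1}\|^2&\le\|\mathbf e_k\|^2-2\Delta(1-\rho-\Delta)\,\mathbf e_k^\top\mathsf W_k\mathbf e_k\\
&\le\big(1-(1-\rho)w(-2)\Delta\lambda_2\big)\|\mathbf e_k\|^2 .
\end{aligned}
$$

Thus $\|\mathbf e_k\|^2\,1_{\{\mathbf x_0,\dots,\mathbf x_k\in Q\}}$ is a nonnegative supermartingale with mean at most $ne^{-\kappa k\lambda_2/d}$, again for small $\kappa$. Apply the maximal inequality from time $k$ onward. ∎

## V. Slow networks

Fix $\delta\in(\delta^*,2)$. We build a tree-like network on which an alternating pattern grows geometrically. The region carrying the pattern shrinks by one level per iteration, and the agents it leaves behind have values low enough for Lemma 1 to apply. When the pattern reaches the root, the agents there are so negative that their links are almost never drawn again.

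A large oscillation is very sensitive to errors in the link probabilities. We therefore also arrange for the center of the oscillation to jump, partway through, to a level at which $w$ is nearly flat.

### A. The graph

Let $u^*\in(0,1)$ solve $\delta w(2u^*)=1$. Choose $m$ and $a$ with

$$0<m-a<u^*<m<m+a<1,$$

and put $\theta=2\delta w(2m)-1\in(1,3)$. By avoiding countably many values of $a$, we may assume that

$$2a\theta^kw'(2m)\ne w(2m)\quad\text{for all }k\ge0.\tag{3}$$

Fix $u\in(m-a,u^*)$ and set

$$\eta=\frac{u^*-u}3,\qquad\rho=\delta w(2u+4\eta)\in(\tfrac12,1),\qquad\sigma=\frac{u-m+a}{a}\in(0,1).$$

Finally, choose an integer $q\ge3$ so large that, with $\gamma=\delta/(q+1)$,

$$6\gamma\le(1-\rho)\sigma,\qquad\delta\Big(1+\frac{2\sqrt q+6}{q+1}\Big)<2.\tag{4}$$

All these parameters are now fixed. Constants below may depend on them, and asymptotic notation refers to an integer $J\to\infty$.

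Take the rooted tree whose root has $q+1$ children and whose other internal vertices have $q$ children. The root is at level $J$ and all leaves are at level $0$. The number of leaves is even. Add a $3$-regular graph of edge expansion at least $h$ on the leaves, and call the result $\mathcal B$.

To obtain $\mathcal G'$, replace each vertex of $\mathcal B$ by $D$ agents and each edge by a complete bipartite graph. The integer $D$ is chosen in Sec. V-C. Then $d=(q+1)D$. Let $\mathcal V_j$ be the set of agents at level $j$.

**Lemma 2 (Spectrum).** *There is $\zeta_0>0$, independent of $J$ and $D$, such that $\lambda_2\ge\zeta_0d$ and $\Delta\lambda_n\le2-\zeta_0$.*

*Proof.* The spectrum of $\mathsf L$ consists of $D$ times the Laplacian eigenvalues of $\mathcal B$, together with $D$ times vertex degrees of $\mathcal B$. The largest Laplacian eigenvalue of $\mathcal B$ is at most $q+1+2\sqrt q+6$, so (4) gives the second claim.

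Every cut of $\mathcal B$ has a side $S$ containing at most half of the leaves. Let $S_0$ be the set of leaves in $S$, and let $S_1=S\setminus S_0$. The added graph gives $|\partial S|\ge h|S_0|$. Counting the tree edges going down from $S_1$ gives $|\partial S|\ge q|S_1|-|S|\ge|S_1|-|S_0|$. Hence $|S|\le(1+2/h)|\partial S|$, and Fact 2 gives the first claim. ∎

### B. A reference trajectory

Put $f(x,y)=w(x+y)(y-x)$. Let $\gamma_j=\gamma$ for $j<J$, let $\gamma_J=0$, and let $\alpha_j=\delta-\gamma_j$. If the values on levels $k,\dots,J$ are constant on each level and equal to $y_k,\dots,y_J$, then the expected next value at level $j\ge k+1$ is

$$F_j(y)=y_j+\alpha_jf(y_j,y_{j-1})+\gamma_jf(y_j,y_{j+1}).$$

Thus $F$ maps vectors indexed by $k,\dots,J$ to vectors indexed by $k+1,\dots,J$. It does not depend on $D$.

Let $Y^k(\mu,A)$ be the vector with entries $\mu-(-1)^{j-k}A$ for $k\le j\le J$. Adjacent entries sum to $2\mu$, so

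$$F\big(Y^k(\mu,A)\big)=Y^{k+1}\big(\mu,(2\delta w(2\mu)-1)A\big).\tag{5}$$

Set $M=J/\beta$ and $K=\lceil\Lambda\sqrt J\,\rceil$, where $\Lambda$ is a large constant. Put $\Theta=2\delta w(2m+2M)-1\in[\theta,3)$, and define

$$(\mu_k,A_k)=\begin{cases}(m,\;a\theta^k),&k<K,\\(m+M,\;a\theta^K\Theta^{k-K}),&K\le k\le J.\end{cases}$$

**Lemma 3 (Raising the center).** *If $\Lambda$ is large enough, then for all large $J$ there are vectors $z^0,\dots,z^J$ with $z^{k+1}=F(z^k)$ and*

$$\max_{0\le k\le J}\big\|z^k-Y^k(\mu_k,A_k)\big\|_\infty=o(1).$$

*Proof.* For $k\ge K$, take $z^k=Y^k(\mu_k,A_k)$, which is a trajectory by (5). We construct the earlier vectors backward in time.

Fix $k<K$, and write $A=A_k$ and $y=Y^k(m,A)$. For a perturbation $p$, put $s_j=p_j+p_{j-1}$. The derivative of $F$ at $y$ is

$$(F'p)_j=-\theta p_j+g_j(\alpha_js_j+\gamma_js_{j+1}),\qquad g_j=w(2m)+2(-1)^{j-k}Aw'(2m).$$

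By (3), $|g_j|/A$ is bounded below by a positive constant, uniformly in $j$ and $k$.

*A right inverse.* To solve $F'p=r$, set $p_J=0$. For $j=J,\dots,k+1$ in turn, the $j$-th equation determines $s_j$, and hence $p_{j-1}=s_j-p_j$. Call the resulting linear map $r\mapsto\mathsf Qr$.

Let $P_j=\|r\|_\infty+\max_{i\ge j}|p_i|$. Since $\gamma_j/\alpha_j\le\frac13$, downward induction gives $|s_j|\le C_1P_j/A$ for a constant $C_1$. Therefore $P_{j-1}\le(1+C_1/A)P_j$, and

$$\|\mathsf Q\|_{\infty\to\infty}\le(1+C_1/A)^J-1\le\Gamma_k:=\frac{C_1J}{A_k}\,e^{C_1J/A_k}.$$

*The nonlinear equation.* For $\|p\|_\infty\le1$, the remainder $N(p)=F(y+p)-F(y)-F'p$ satisfies $\|N(p)\|_\infty\le C_2A\|p\|_\infty^2$. Define $\epsilon_K=M$ and $\epsilon_k=2\Gamma_k\epsilon_{k+1}$. We show below that

$$\max_{k<K}\;J\,e^{C_1J/A_k}\,\epsilon_k=o(1).\tag{6}$$

For large $J$, this implies $\epsilon_k\le1$ and $C_2A\epsilon_k^2\le\epsilon_{k+1}$.

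Suppose that $r=z^{k+1}-F(y)$ satisfies $\|r\|_\infty\le\epsilon_{k+1}$. This holds for $k=K-1$, where $r=M\mathbf 1$. Then the map $p\mapsto\mathsf Q(r-N(p))$ sends the ball $\|p\|_\infty\le\epsilon_k$ into itself. By Brouwer's theorem it has a fixed point $p$, and $z^k=y+p$ satisfies $F(z^k)=z^{k+1}$. The bound $\|p\|_\infty\le\epsilon_k$ allows the induction to continue.

*Proof of (6).* We have $\epsilon_k=M\prod_{i=k}^{K-1}2\Gamma_i$. For $i\ge K/2$, the amplitude $A_i$ exceeds any fixed power of $J$ once $J$ is large. Hence $e^{C_1J/A_i}\le2$ and $2\Gamma_i\le J^{-3}$. As $M=O(J)$, this proves (6) in the range $k\ge K/2$.

For $k<K/2$, the logarithm of the expression in (6) is at most

$$O(K\log J)+2C_1J\sum_{i\ge0}\frac1{a\theta^i}-\frac{K^2}4\log\theta .$$

The series converges, so this tends to $-\infty$ if $\Lambda$ is large enough. ∎

Set $x_{i,0}=z^0_j$ for $i\in\mathcal V_j$. These values are $m\pm a+o(1)$, so $\mathbf x_0\in[0,1]^n$ for large $J$.

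### C. The random trajectory

**Lemma 4 (Overshoot).** *One can choose $D$ with $e^{4J}\le D\le e^{O(J)}$ so that, for large $J$, with probability at least $1-2nJ\exp(-e^J)$,*

$$\mathbf x_J\in[-3^J,\,u+\eta]^n\qquad\text{and}\qquad x_{i,J}\le-\tfrac12a\theta^J\quad\text{for all }i\in\mathcal V_J.$$

*Proof.* Every row of $I-\Delta\mathsf L_k$ has absolute sum at most $3$. Hence $\|\mathbf x_k\|_\infty\le3^J$ for $k\le J$.

Let $\nu=e^{-(C_3+1)J}$, where $C_3>0$ is specified below, and take $D=\lceil\nu^{-2}e^{4J}\rceil$. Given $\mathbf x_k$ with $k<J$, the increment of an agent is a sum of at most $d$ independent terms. Each term lies in an interval of length at most $2\Delta3^J$. Hoeffding's inequality gives

$$\mathbb P\big(|x_{i,k+1}-\mathbb E_kx_{i,k+1}|>\nu\big)\le2\exp\Big(-\frac{\nu^2d}{2\delta^29^J}\Big)\le2\exp(-e^J).$$

We work on the event that none of these $nJ$ deviations occurs. Recall that

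$$\mathbb E_kx_{i,k+1}=x_{i,k}+\Delta\sum_{l\sim i}f(x_{i,k},x_{l,k}).$$

*Levels $k$ and above.* Let $\xi_k$ be the maximum of $|x_{i,k}-z^k_j|$ over $j\ge k$ and $i\in\mathcal V_j$. Then $\xi_0=0$.

The partial derivatives of $f$ are bounded in absolute value by $1+w'(x+y)|y-x|$. While $\xi_k\le1$, the relevant arguments satisfy $|y-x|\le2A_k+4$ and $x+y\ge2\mu_k-4$. For $k<K$, the derivatives are therefore $O(\theta^k)$. For $k\ge K$ they are $O(1)$, because $A_k\le3^J$ and $w'(x+y)=O(e^{-2\beta M})=O(e^{-2J})$.

Consequently $\xi_{k+1}\le S_k\xi_k+\nu$, with factors $S_k\ge1$ that do not depend on $D$ and satisfy

$$\prod_{k<J}S_k\le e^{O(J)}\theta^{K^2}\le e^{C_3J}.$$

This defines $C_3$. By induction, $\xi_k\le Je^{-J}$ for all $k\le J$. With Lemma 3, we obtain, uniformly,

$$x_{i,k}=\mu_k-(-1)^{j-k}A_k+o(1)\qquad(i\in\mathcal V_j,\ j\ge k).\tag{7}$$

Since $A_J\ge a\theta^J$ and $\mu_J=O(J)$, this proves the assertion about $\mathcal V_J$.

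*Levels $k$ and below.* We have $u-\mu_k+A_k\ge\sigma A_k$ for all $k$. For $k<K$ this follows from $A_k\ge a$. For $k\ge K$ it follows from $\mu_k=o(A_k)$. Hence (7) gives

$$u-x_{i,k}\ge\tfrac12\sigma A_k\qquad(i\in\mathcal V_k).\tag{8}$$

Put $u_k=u+k\nu$, which is at most $u+\eta$ for large $J$. We prove by induction that, at time $k$, all values on levels $0,\dots,k$ are at most $u_k$. The case $k=0$ follows from (8). Assume the claim at time $k<J$.

Consider an agent $i$ on one of these levels. Its links to other agents on these levels have probability at most $w(2u_k)\le\rho/\delta$. They therefore contribute at most $\rho(u_k-x_{i,k})$ to its expected increment.

If $i$ is below level $k$, it has no other links, so $\mathbb E_kx_{i,k+1}\le u_k$. If $i\in\mathcal V_k$, it also has $D$ links to level $k+1$. By (7), these contribute at most $3\gamma A_k$. Using (8) and (4),

$$u_k-\mathbb E_kx_{i,k+1}\ge\tfrac12(1-\rho)\sigma A_k-3\gamma A_k\ge0.$$

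In both cases $x_{i,k+1}\le u_{k+1}$. Level $k+1$ is covered by (8) at time $k+1$, which completes the induction. At time $J$ the claim covers all agents. ∎

**Theorem 2 (Above the threshold).** *For every $b>c>0$ and every $\delta\in(\delta^*,2)$, there is $\zeta>0$ with the following property. For infinitely many $n$, there are a connected graph on $n$ vertices and an initial state $\mathbf x_0\in[0,1]^n$ such that*

$$d\ge n^\zeta,\qquad\lambda_2\ge\zeta d,\qquad\Delta\lambda_n\le2-\zeta,$$

*and, with probability at least $1-\exp(-n^\zeta)$, iteration (1) satisfies*

$$\|\mathbf e_k\|\ge n^\zeta\qquad\text{for all }0\le k\le\exp(n^\zeta).$$

*Proof.* Use the graph and initial state constructed above. Then $\log n$ is of order $J$, and the claims about the graph follow from Lemma 2 and $D\ge e^{4J}$.

Condition on any state $\mathbf x_J$ satisfying the conclusion of Lemma 4. Apply Lemma 1 from time $J$, with $\ell=-3^J$ and $r=u+\eta$. Here $R\le3^J+1$ and $1/\Delta\ge e^{4J}$. So, except with probability $2n\exp(-e^J)$, all values remain at most $u+2\eta<1$ forever.

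Fix $i\in\mathcal V_J$ and put $H=a\theta^J/2$. The value of $i$ is at most $-H$ and does not change until one of its links is drawn. As long as all values are below $1$, each of these links is drawn with probability at most $w(1-H)\le e^{\beta(1-H)}$ per iteration. The probability that this happens within $e^{\beta H/2}$ iterations, before any value has reached $1$, is at most $d\,e^{\beta-\beta H/2}$.

Outside the three exceptional events, $x_{i,k}\le-H$ for $J\le k\le J+e^{\beta H/2}$. The average is nonnegative, so $\|\mathbf e_k\|\ge H$ at these times. By the monotonicity in Proposition 1, the same holds at all earlier times. Both $H$ and $e^J$ are at least a fixed positive power of $n$, so the theorem follows for small enough $\zeta$. ∎

**Corollary 1 (Consensus time).** *Fix $\delta\in(\delta^*,2)$ and take the graphs and initial states of Theorem 2. Let $T$ be the first time after which $\|\mathbf e_k\|\le1/n$ always holds. With probability tending to one,*

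$$\exp(n^\zeta)\le T\le\exp(O(\sqrt n)).$$

*If the step size is instead $\delta'/d$ for a fixed $\delta'\in(0,\delta^*)$, then on the same graphs and initial states $T=O(\log n)$ with probability tending to one.*

*Proof.* The lower bound is Theorem 2. The upper bound follows from Proposition 1 and Markov's inequality. The last assertion is Theorem 1 with $\varepsilon=1/n$. ∎

## VI. Conclusions and future work

Over graphs with $d\gg\log n$ and initial values in $[0,1]$, the rate of [1] survives discretization, up to a constant factor and with high probability, for every fixed $\Delta d<1+e^{-4(b-c)}$. No larger constant is possible, even on expanders that satisfy the spectral criterion with a margin. The threshold tends to $2$ as the payoff difference $b-c$ vanishes, and to $1$ as it grows.

The lower bound is a worst-case statement, with a designed graph and initial state. We do not treat the critical value $\delta=\delta^*$, nor graphs of degree $O(\log n)$ when $1<\delta<\delta^*$. The best exponent $\zeta$ in Theorem 2 is also open; Proposition 1 shows that it cannot exceed $\frac12$.
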